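\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\SRM}{\operatorname{SRM}_\phi}
\newcommand{\Gmax}{G_{\mathrm{MAX}}}
\newcommand{\Rmax}{R_{\mathrm{MAX}}}
\newcommand{\Rmin}{R_{\mathrm{MIN}}}

\title{One Telescoping Sum: A Short Convergence Proof for\\
Static Spectral Risk Measures in Distributional RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Static Spectral Risk Measures (SRM) let an agent give extra weight to the poor
outcomes of a whole episode. Moghimi and Ku (2025) optimize them by alternating
distributional value iteration with a closed-form update of a utility function.
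Their main theorem bounds the loss of the greedy policy at a geometric rate and
shows that the outer iteration is monotone. We give a short, self-contained
proof. The loss bound comes from one induction and one telescoping sum, and the
outer statement comes from one supporting-line inequality. The proof keeps the
original constant, covers history-dependent competitors, and extends to rewards
of either sign. Examples show that the constant is sharp and that an
intermediate inequality of the original proof, which we do not use, is false.
\end{abstract}

\section{Introduction}

A risk-averse agent in Reinforcement Learning (RL) cares about the lower tail of
its return as well as its mean. Spectral Risk Measures \citep{acerbi}, which
include the Conditional Value-at-Risk (CVaR), express this by weighting the
quantiles of the return. The QR-SRM algorithm of \citet{mk} treats this objective
with two loops. The inner loop maximizes an expected utility by distributional
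value iteration. The outer loop rebuilds the utility from the return just
obtained. Theorem~4.1 of that paper is the convergence guarantee for this scheme.

The difficulty lies in the inner loop. Its $k$th iterate describes a
nonstationary plan with a finite horizon, while the theorem concerns the
stationary greedy policy, followed forever. The original proof connects the two
through the optimal values of the truncated and untruncated problems. We compare
the greedy policy directly with an arbitrary competitor. Along either
trajectory, we add up the difference between two consecutive iterates. Both sums
lie in the same short interval, whose length is the error term of the theorem.

This paper contributes the following:
\begin{itemize}
\item A proof of the inner bound that needs no optimal value function,
finite-horizon optimality, or fixed-point theorem.
\item A derivation of all the duality facts used by the algorithm from a single
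pointwise inequality, with no differentiation and no special treatment of atoms.
\item Two examples, which determine the exact error term and explain why one
step of the original proof has to be replaced.
\end{itemize}

\section{Related Works}

State augmentation for static risk is due to \citet{bo} for CVaR, \citet{br} for
utilities, and \citet{bg} for SRM. The closed-form utility comes from
\citet{pichler}, who extends the CVaR formula of \citet{ru}. Lemma~\ref{lem:dual}
below is the part of Pichler's result that the algorithm uses, and we prove it
directly. The alternating-ascent argument in Appendix~\ref{app:outer} is that of
\citet{mk}.

For the inner loop, \citet[Chapter~7]{bdr} treat the CVaR case. The SRM proof of
\citet[Appendix~B]{mk} starts from a scalar recursion and then takes four steps:
the iterates are optimal for truncated problems, truncation costs little, the
iterates increase, and the greedy policy is worth at least the current iterate.
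Their argument for the last step has a gap (Example~\ref{ex:gap}). It can be
repaired by the standard monotonicity argument for rolling-horizon policies,
whose risk-neutral error bound goes back to \citet{hl}. This is the shortest
earlier route known to us, and it retains all four steps. Our proof has two
steps after the recursion, because each handles the upper and lower estimates
together.

Other analyses build a dynamic programming theory first. \citet{pires} study
distributional value iteration for general functionals of the return, in
Wasserstein spaces. \citet{muni} redistribute rewards so that the CVaR Bellman
operator becomes a contraction on bounded functions. \citet{mck} treat general
discounting by backward induction. We use none of these results.

Our two tools are classical in risk-neutral control. Bounding a policy's loss by
differences of successive iterates is the idea of \citet{macqueen} and
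\citet{porteus}. Telescoping a value function along a trajectory is familiar
from the performance difference lemma \citep{kl}. What we add is their use in
the augmented problem, where the discount coordinate $c$ supplies the geometric
decay and yields the sharp constant.

\section{Preliminary Studies}

\subsection{Spectral Risk Measures}

Let $\phi:[0,1]\to[0,\infty)$ be non-increasing and left-continuous with integral
one. For a bounded random variable $Z$ with quantile function $q_Z$, put
\[
\SRM(Z)=\int_0^1\phi(u)\,q_Z(u)\,\dd u .
\]
The spectrum determines a probability measure $\mu$ on $(0,1]$
with\footnote{Define $\nu$ on $(0,1]$ by $\nu([u,1])=\phi(u)$ and set
$\mu(\dd\alpha)=\alpha\,\nu(\dd\alpha)$. The mass of $\mu$ is $\int_0^1\phi=1$.}
\begin{equation}\label{eq:mu}
\phi(u)=\int\frac{\mathbf 1\{u\le\alpha\}}{\alpha}\,\mu(\dd\alpha),
\qquad 0<u\le1 .
\end{equation}
Write $w^-=\min(w,0)$. The utility built from a bounded random variable $W$ is
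\begin{equation}\label{eq:h}
h_W(z)=\int\Big[q_W(\alpha)+\frac1\alpha\big(z-q_W(\alpha)\big)^-\Big]\mu(\dd\alpha).
\end{equation}
Since $\int\alpha^{-1}\mu(\dd\alpha)\le\phi(0)$, it satisfies
\begin{equation}\label{eq:lip}
0\le h_W(z+w)-h_W(z)\le\phi(0)\,w\qquad(w\ge0).
\end{equation}
The concave conjugate of a function $h$ is $\hat h(v)=\inf_z\{vz-h(z)\}$.

\subsection{Markov Decision Process}

Consider a Markov decision process with states $\mathcal X$, actions
$\mathcal A$, initial state $x_0$, discount $\gamma\in[0,1)$, and random rewards
in $[\Rmin,\Rmax]$, where $\Rmin\ge0$. Set $\Gmax=\Rmax/(1-\gamma)$. The state is
augmented by an accumulated reward $s\in\mathbb R$ and a discount $c\in[0,1]$,
which evolve by
\[
S_{t+1}=S_t+C_tR_t,\qquad C_{t+1}=\gamma C_t .
\]
Starting from $(x,s,c)$, the accumulated reward tends to
$S_\infty=s+c\sum_{t\ge0}\gamma^tR_t$. We abbreviate $y=(x,s,c,a)$ and
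$Y_t=(X_t,S_t,C_t,A_t)$.

Policies may be randomized and history-dependent, and
$\boldsymbol\pi_{\mathbf M}$ denotes the Markov policies of the augmented
process. For a utility $h$, let $V^\pi(y)$ be the expectation of $h(S_\infty)$
when $Y_0=y$ and $\pi$ chooses all later actions. Let $V^\pi(x,s,c)$ be this
expectation when $\pi$ also chooses $A_0$. With $G^\pi$ denoting the return of
$\pi$ from $(x_0,0,1)$, the objective is $\sup_\pi\SRM(G^\pi)$, and the algorithm
works with
\[
J(\pi,h)=\E[h(G^\pi)]+\int_0^1\hat h(\phi(u))\,\dd u .
\]

\subsection{Distributional RL}

For a fixed $h$, distributional value iteration starts from $G_0=0$ and sets
\begin{equation}\label{eq:dvi}
\begin{gathered}
V_k(y)=\E\big[h(s+cG_k(y))\big],\qquad
\pi_k(x,s,c)\in\arg\max_a V_k(x,s,c,a),\\
G_{k+1}(y)\overset{\mathcal D}{=}
R_0+\gamma\,G_k\big(X_1,S_1,C_1,\pi_k(X_1,S_1,C_1)\big).
\end{gathered}
\end{equation}
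In the last line, one transition is drawn from $Y_0=y$, and then $G_k$ is drawn
afresh at the resulting argument. Ties may be broken in any measurable way.
Every $G_k(y)$ takes values in $[0,\Gmax]$.

\section{The Model}

The algorithm starts from $h_1=h_W$, for any bounded $W$, and alternates
\begin{equation}\label{eq:alg}
\pi_l^*\in\arg\max_{\pi\in\boldsymbol\pi_{\mathbf M}}J(\pi,h_l),
\qquad h_{l+1}=h_{G^{\pi_l^*}} .
\end{equation}
The first step is approached by running \eqref{eq:dvi} with $h=h_l$, and
$\pi_{k,l}$ denotes the $k$th greedy policy of that run. As in \citet{mk}, the
definition of the algorithm presupposes measurable maximizers in \eqref{eq:dvi}
and \eqref{eq:alg}. For finite $\mathcal A$, Appendix~\ref{app:more} verifies that
they exist. The following theorem is proved in
Appendices~\ref{app:dual}--\ref{app:outer}.

\begin{theorem}[{\citealp[Theorem~4.1]{mk}}]\label{thm:main}
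Let $k\ge0$ and $l\ge1$, and take $h=h_l$.
\begin{enumerate}
\item[(a)] For every policy $\pi$ and all $x,s,c,a$,
\[
V^{\pi_{k,l}}(x,s,c,a)\ge V^\pi(x,s,c,a)-\phi(0)\,c\,\gamma^{k+1}\Gmax .
\]
\item[(b)] For every policy $\pi$ and all $x,s,c$,
\[
V^{\pi_{k,l}}(x,s,c)\ge V^\pi(x,s,c)-\phi(0)\,c\,\gamma^{k}\Gmax .
\]
In particular, $J(\pi_{k,l},h_l)\ge\sup_\pi J(\pi,h_l)-\phi(0)\gamma^k\Gmax$.
\item[(c)] The sequence $J(\pi_l^*,h_l)$ is bounded and non-decreasing, and it
bounds the objective from below:
\[
J(\pi_l^*,h_l)\le\SRM(G^{\pi_l^*})\le J(\pi_{l+1}^*,h_{l+1})
\le\sup_\pi\SRM(G^\pi)\le\Gmax .
\]
\end{enumerate}
\end{theorem}

The original inequality is written with the symbol $J$, but it is quantified
over $(x,s,c,a)$ and its proof concerns $V^\pi(x,s,c,a)$. Part (a) is that
statement, with the same constant and a larger class of competitors.

Part (b) covers the reading in which the policy also picks the first action.
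Lemma~B.2 of \citet{mk} counts $k+1$ rewards in the $k$th iterate, whereas the
initialization $G_0=0$ gives $k$. Under that lemma's count, their $k$th policy is
our $\pi_{k+1,l}$, and (b) gives the printed exponent $k+1$. The one remaining
reading combines $G_0=0$, a free first action, and the exponent $k+1$. It is
false, as Example~\ref{ex:sharp} shows.

\section{Examples}

\begin{example}[Both bounds are sharp]\label{ex:sharp}
Take $\phi\equiv1$, $\Rmax=1$, $0<\gamma<1$, $k\ge1$, and
$0<\varepsilon<\gamma^k$. The only decision is made at $x_0$. One action yields
$k$ zero rewards followed by reward $1$ forever. The other yields $\varepsilon$
once and nothing afterwards. The utility built from the first action's return is
$h(z)=\min(z,\gamma^k\Gmax)$.

At $(x_0,0,1)$, the iterate $V_k$ scores the actions $0$ and $\varepsilon$. The
greedy policy takes the second and loses $\gamma^k\Gmax-\varepsilon$. This exceeds
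$\gamma^{k+1}\Gmax$ and tends to the bound in (b) as $\varepsilon\to0$. If a
zero-reward step is placed before $x_0$, the loss from the new initial
state-action pair is $\gamma^{k+1}\Gmax-\gamma\varepsilon$, which tends to the
bound in (a).
\end{example}

\begin{example}[The means of the iterates can decrease]\label{ex:gap}
The proof of Theorem~B.4 in \citet{mk} asserts that
\[
\frac{V_k(y)-V_{k-1}(y)}{c\,\big(\E[G_k(y)]-\E[G_{k-1}(y)]\big)}\ge\phi(1)\ge0,
\]
and deduces that $\E[G_k(y)]$ is non-decreasing in $k$. Take $\gamma=1/2$, CVaR
at level $1/2$, and $W=1$, so that $h(z)=1+2(z-1)^-$. State $x_0$ pays $0$ and
leads to $x_1$. There a risky action pays $0$ or $8$ with equal probability,
while a safe action pays $0$ now and $4$ one step later. All other rewards vanish.

At $(x_1,0,1/2)$, the risky and safe actions have scores $(0,-1)$ under $V_1$ and
$(0,1)$ under $V_2$. Hence, at $y=(x_0,0,1,a)$, the variable $G_2(y)$ is uniform
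on $\{0,4\}$ and $G_3(y)=1$. The expected utility rises from $0$ to $1$ while the
mean falls from $2$ to $1$, so the ratio equals $-1$.
\end{example}

\section{Conclusion}

The inner guarantee of QR-SRM follows from a bound on consecutive iterates,
summed along a trajectory. It uses no property of the utility other than
\eqref{eq:lip}. The spectral structure is needed only for the outer loop, where
it enters through one supporting line.

The result has the same two limitations as the original theorem: i) it concerns
exact value iteration, without quantile projection or sampling; ii) it does not
assert that the outer loop reaches a global optimum.

\section*{Impact Statement}

This paper is theoretical. Its aim is to make an existing guarantee for
risk-sensitive RL easier to verify.

\appendix

\section{A Supporting Line for the Closed-form Solution}\label{app:dual}

\begin{lemma}\label{lem:dual}
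For every bounded $W$ and every policy $\pi$,
\[
J(\pi,h_W)=\E[h_W(G^\pi)]\le\SRM(G^\pi),
\]
with equality when $W=G^\pi$.
\end{lemma}

\begin{proof}
Write $q=q_W$ and fix $u\in(0,1]$. For all $z$ and $\alpha$, we have
$(z-q(\alpha))^-\le\mathbf 1\{u\le\alpha\}(z-q(\alpha))$. Since $q$ is
non-decreasing, equality holds at $z=q(u)$. By \eqref{eq:mu} and \eqref{eq:h},
\begin{equation}\label{eq:line}
h_W(z)\le\phi(u)z+b(u),\qquad
b(u)=\int q(\alpha)\Big(1-\frac{\mathbf 1\{u\le\alpha\}}{\alpha}\Big)\mu(\dd\alpha),
\end{equation}
again with equality at $z=q(u)$. Thus $\hat h_W(\phi(u))=-b(u)$. Fubini's theorem
gives $\int_0^1b(u)\,\dd u=0$, so the conjugate term in $J$ vanishes. Now put
$z=q_{G^\pi}(u)$ in \eqref{eq:line} and integrate over $u$.
\end{proof}

\section{Proof of the Inner Optimization Bound}\label{app:inner}

We prove parts (a) and (b), dropping the index $l$. Since
$s+c(R_0+\gamma g)=S_1+C_1g$ for every $g$, conditioning on the first transition
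in \eqref{eq:dvi} gives
\begin{equation}\label{eq:rec}
V_0(y)=h(s),\qquad
V_{k+1}(y)=\E\Big[\max_{a'}V_k(X_1,S_1,\gamma c,a')\Bigm|Y_0=y\Big].
\end{equation}

\paragraph{The induction.}
The difference $\Delta_k=V_{k+1}-V_k$ satisfies
\begin{equation}\label{eq:delta}
0\le\Delta_k(y)\le\phi(0)\Rmax\,c\,\gamma^k .
\end{equation}
For $k=0$ this follows from \eqref{eq:lip}, since
$\Delta_0(y)=\E[h(s+cR_0)-h(s)]$. If it holds for $k$, then
$V_k\le V_{k+1}\le V_k+\phi(0)\Rmax\,c\,\gamma^{k+1}$ at every point
$(X_1,S_1,\gamma c,a')$. Maximizing over $a'$ and taking expectations proves it
for $k+1$.

\paragraph{The telescoping sum.}
Start from $(x,s,c)$ with any first action, possibly random, and then follow any
policy $\pi$. The action $A_{t+1}$ cannot beat the maximum in \eqref{eq:rec}, and
the greedy action attains it. Therefore
\[
\E^\pi[V_k(Y_{t+1})]\le\E^\pi[V_{k+1}(Y_t)]
=\E^\pi[V_k(Y_t)]+\E^\pi[\Delta_k(Y_t)],
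\]
with equality for $\pi=\pi_k$. Both $S_t+C_tG_k(Y_t)$ and $S_\infty$ lie in
$[S_t,S_t+c\gamma^t\Gmax]$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:end}
|V_k(Y_t)-h(S_\infty)|\le\phi(0)\,c\,\gamma^t\Gmax\longrightarrow0
\qquad(t\to\infty).
\end{equation}
Summing over $t$ now yields
\begin{equation}\label{eq:tel}
\E^\pi[h(S_\infty)]\le\E^\pi[V_k(Y_0)]+\sum_{t=0}^\infty\E^\pi[\Delta_k(Y_t)],
\qquad\text{with equality for }\pi=\pi_k .
\end{equation}

Subtract the equality for $\pi_k$ from the inequality for $\pi$. By
\eqref{eq:delta}, the $t$th summand lies in
$[0,\phi(0)\Rmax\,c\,\gamma^{k+t}]$ under either policy. In (a), both start at
$Y_0=y$, so the term $V_k(y)$ and the summand $t=0$ cancel. What remains is
\[
V^\pi(y)-V^{\pi_k}(y)\le\sum_{t=1}^\infty\phi(0)\Rmax\,c\,\gamma^{k+t}
=\phi(0)\,c\,\gamma^{k+1}\Gmax .
\]
In (b), the greedy first action maximizes $V_k(Y_0)$, so the same estimate holds
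with the sum starting at $t=0$. The statement about $J$ is the case
$(x,s,c)=(x_0,0,1)$. \qed

\section{Proof of the Lower Bound for the Objective}\label{app:outer}

Lemma~\ref{lem:dual}, its equality case, and the choice of $\pi_{l+1}^*$ give, in
that order,
\[
J(\pi_l^*,h_l)\le\SRM(G^{\pi_l^*})=J(\pi_l^*,h_{l+1})\le J(\pi_{l+1}^*,h_{l+1}).
\]
By the lemma again, the last term is at most $\sup_\pi\SRM(G^\pi)\le\Gmax$. The
sequence is bounded below by its first term, which is finite. This proves (c)
and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Additional Consequences}\label{app:more}

\paragraph{Existence of the maximizers.}
Suppose $\mathcal A$ is finite. Choosing the first maximizing action in a fixed
order gives measurable greedy policies. By \eqref{eq:delta}, $V_k$ converges
uniformly to a function $V_\infty$. The recursion in \eqref{eq:rec} and the bound
\eqref{eq:end} pass to the limit, so \eqref{eq:tel} holds for $k=\infty$ with
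$\Delta_\infty=0$. Hence the greedy policy for $V_\infty$, which is deterministic
and Markov, is optimal among all policies. It can serve as $\pi_l^*$.

\paragraph{Rewards of either sign.}
Drop the assumption $\Rmin\ge0$, and put $m=\min(\Rmin,0)$ and $M=\max(\Rmax,0)$.
The same induction gives
$\phi(0)\,m\,c\,\gamma^k\le\Delta_k(y)\le\phi(0)\,M\,c\,\gamma^k$. All iterates
$G_k$ and all returns lie in $[m/(1-\gamma),M/(1-\gamma)]$. The rest of
Appendix~\ref{app:inner} uses only the lengths of these intervals. Thus (a) and
(b) hold with $\Gmax$ replaced by $(M-m)/(1-\gamma)$, and (c) is unchanged.

\end{document}
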